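\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\rea{\mathbb{R}}
\def\call{\mathcal{L}}
\def\calq{\mathcal{Q}}

\begin{document}
\title{PI-PBC of a Fuel Cell/Boost Converter System:\\ An Elementary Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the {\em proportional-integral passivity-based controller} (PI-PBC) for a fuel cell that feeds a resistive load through a boost converter. The main result of Cisneros {\em et al.} \cite{CISetal} concerns the averaged model, with known parameters and an unsaturated control. It states that the closed loop converges to the chosen assignable equilibrium from {\em every} initial condition and {\em for all} positive PI gains. We give a short, self-contained proof, which also yields exponential convergence. It rests on one observation: the integrator error minus the inductor flux error obeys a {\em stable first-order equation} driven by the plant error. No invariance principle, detectability analysis or matrix inequality is needed. The same argument proves convergence of the adaptive PI-PBC, for unknown constant resistances and with no excitation assumption, provided the current reference is a positive Lipschitz function of the estimates that is exact at the true values.
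\end{abstract}

\section{Introduction}
\label{sec1}

A proton exchange membrane fuel cell (PEMFC) delivers a voltage that drops nonlinearly with its current, so it is usually connected to its load through a regulated boost converter. It is shown in \cite[Proposition 1]{CISetal} that the PI-PBC of \cite{HERetal,ORTpidbook} regulates this system globally, whatever the positive values of its gains. Our purpose is to give a simpler proof of that result.

The available proofs start from the energy stored in the error, a Lyapunov function that goes back to \cite{SANVER,HERetal}. It gives boundedness at once. The difficulty is convergence, because the integrator stores energy but dissipates none. This has been handled in two ways.
\begin{itemize}
\item In \cite{CISetal}, the LaSalle--Yoshizawa theorem gives convergence of the inductor current and the output voltage. A {\em detectability} analysis, which uses the description of the assignable equilibria, then treats the fuel cell voltage. The limit of the integrator state is asserted, but not derived explicitly.
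\item In \cite[Lemma 2]{BELetal}, written for a power-law polarization curve, a small {\em cross term} is added to the energy, following \cite{ZONetal}. Its weight must satisfy two matrix inequalities, one making the new function positive and the other making its derivative negative. This gives exponential convergence of the whole state.
\end{itemize}

We proceed by a change of variable. The integrator acts on the inductor through the control, so subtracting the inductor flux from the integrator state turns the latter into a {\em stable scalar filter}. The input of the filter is bounded by a multiple of the plant error, which is what the energy dissipates. The contributions are the following.
\begin{itemize}
\item A proof of \cite[Proposition 1]{CISetal}, under its hypotheses, that consists of the energy balance and one scalar inequality. It includes the integrator state and gives an exponential rate, uniform over bounded sets of initial conditions.
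\item As a by-product, convergence to the desired equilibrium of the adaptive PI-PBC of \cite{CISetal}, under a positivity and Lipschitz condition on the computed current reference (Assumption \ref{ass1}). The excitation hypothesis made in \cite{CISetal} is not needed.
\end{itemize}

Section \ref{sec2} recalls the model. The proof of the main result is in Section \ref{sec3}, and the adaptive case, on which that proof does not depend, is in Section \ref{sec4}. Section \ref{sec5} contains some closing comments.

\section{System Description}
\label{sec2}

\subsection{The PEMFC}

As in \cite{CISetal}, the cell voltage at current $i>0$ follows the Larminie--Dicks curve \cite{LARDICbook}
\begin{equation}
\label{Vfc}
V_{fc}(i)=c_1-c_2\ln i-c_3i-c_5e^{c_4i},\qquad c_1,\dots,c_5\geq 0.
\end{equation}
The model uses the inverse of this curve, so the curve is not constant, that is, $c_2+c_3+c_4c_5>0$. Then
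$$
V_{fc}'(i)=-\frac{c_2}{i}-c_3-c_4c_5e^{c_4i}<0,
$$
and $V_{fc}$ maps $(0,\infty)$ onto $(-\infty,E)$, where $E:=V_{fc}(0^+)$. We denote its inverse by $d$. If $c_2>0$, then $E=\infty$. If $c_2=0$, we set $d(v):=0$ for $v\geq E$, which only enlarges the set of trajectories under consideration. In both cases $d:\rea\to[0,\infty)$ is continuous.

The next lemma says that the cell has a positive incremental conductance.

\begin{lemma}
\label{lem1}
There is a continuous function $G:\rea\times(-\infty,E)\to(0,\infty)$ such that
$$
d(v)-d(\bar v)=-G(v,\bar v)(v-\bar v).
$$
\end{lemma}

\begin{proof}
For $v\neq\bar v$ the identity defines $G$. It is positive because $d$ is positive and strictly decreasing below $E$, and zero elsewhere. Below $E$ the function $d$ is smooth, so $G$ extends continuously to $v=\bar v$ with the value $-d'(\bar v)>0$.
\end{proof}

\subsection{The overall system and its assignable equilibria}

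Let $x_1$ be the cell voltage, $x_2$ the inductor current, $x_3$ the output voltage and $u$ one minus the duty cycle. The averaged model \cite[Fact 1]{CISetal} is
\begin{equation}
\label{sys}
\begin{aligned}
C_{fc}\dot x_1&=d(x_1)-x_2,\\
L\dot x_2&=x_1-\theta_1x_2-ux_3,\\
C\dot x_3&=-\theta_2x_3+ux_2.
\end{aligned}
\end{equation}
Here $C_{fc},L,C>0$, the constant $\theta_1=R_p\geq0$ is the parasitic resistance of the inductor, and the constant $\theta_2=1/R_L>0$ is the load conductance. We write $\calq:=\mathrm{diag}(C_{fc},L,C)$. As in the analysis of \cite{CISetal}, no saturation is imposed on $u$.

Given a desired voltage $x_3^\star>0$, the point $x^\star$ is an {\em assignable equilibrium} if, for some constant $u^\star$,
\begin{equation}
\label{equ}
x_2^\star=d(x_1^\star),\qquad x_1^\star=\theta_1x_2^\star+u^\star x_3^\star,\qquad u^\star x_2^\star=\theta_2x_3^\star.
\end{equation}
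The first and last equations force $x_2^\star>0$. Hence $u^\star$ is unique and positive, and $0<x_1^\star<E$. Eliminating $u^\star$ gives the equilibrium set of \cite{CISetal}. If that set has several points, $x^\star$ may be any one of them. Throughout, $\tilde x:=x-x^\star$ and $\tilde u:=u-u^\star$.

\section{The PI-PBC: Known Parameter Case}
\label{sec3}

The following statement is \cite[Proposition 1]{CISetal}, with a rate of convergence added.

\begin{proposition}
\label{pro1}
Let $(x^\star,u^\star)$ satisfy \eqref{equ} with $x_3^\star>0$. Consider the system \eqref{sys} in closed loop with the PI-PBC
\begin{equation}
\label{pi}
\dot x_c=y_N,\qquad u=-K_Py_N-K_Ix_c,\qquad y_N:=x_2^\star x_3-x_3^\star x_2.
\end{equation}
For all $K_P>0$, $K_I>0$ and all initial conditions, the solution exists for all $t\geq0$, all signals are bounded, and
$$
\lim_{t\to\infty}x(t)=x^\star,\qquad \lim_{t\to\infty}x_c(t)=x_c^\star:=-K_I^{-1}u^\star.
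$$
The convergence is exponential, uniformly over each bounded set of initial conditions.
\end{proposition}

\begin{proof}
Let $\tilde x_c:=x_c-x_c^\star$, so that
\begin{equation}
\label{errpi}
\dot{\tilde x}_c=y_N=x_2^\star\tilde x_3-x_3^\star\tilde x_2,\qquad \tilde u=-K_Py_N-K_I\tilde x_c.
\end{equation}
Subtracting \eqref{equ} from \eqref{sys} gives, with $G=G(x_1,x_1^\star)$,
\begin{subequations}
\label{err}
\begin{align}
C_{fc}\dot{\tilde x}_1&=-G\tilde x_1-\tilde x_2,\\
L\dot{\tilde x}_2&=\tilde x_1-\theta_1\tilde x_2-u\tilde x_3-x_3^\star\tilde u,\label{err2}\\
C\dot{\tilde x}_3&=-\theta_2\tilde x_3+u\tilde x_2+x_2^\star\tilde u.
\end{align}
\end{subequations}

{\em Step 1: the energy.} Let $V:=\frac12\tilde x^\top\calq\tilde x+\frac{K_I}{2}\tilde x_c^2$. In its derivative the terms $\tilde x_1\tilde x_2$ and $u\tilde x_2\tilde x_3$ cancel, and the controller contributes $(\tilde u+K_I\tilde x_c)y_N=-K_Py_N^2$. Thus
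\begin{equation}
\label{dotV}
\dot V=-G\tilde x_1^2-\theta_1\tilde x_2^2-\theta_2\tilde x_3^2-K_Py_N^2\leq0.
\end{equation}
The solution therefore stays in the compact set $\{V\leq V(0)\}$, so it exists for all $t\geq0$ and all signals are bounded. On this set $G$ has a positive minimum. Since $\tilde x_2$ is a linear combination of $\tilde x_3$ and $y_N$, there is $\mu>0$ such that
\begin{equation}
\label{ine1}
\dot V\leq-\mu|\tilde x|^2.
\end{equation}

{\em Step 2: the filter.} Define
$$
w:=\tilde x_c-L\tilde x_2,\qquad \lambda:=K_Ix_3^\star>0.
$$
From \eqref{errpi} and \eqref{err2},
\begin{equation}
\label{filter}
\dot w=-\lambda w+h,\qquad h:=(1-K_Px_3^\star)y_N-\tilde x_1+(\theta_1-\lambda L)\tilde x_2+u\tilde x_3.
\end{equation}
As $u$ is bounded, $h^2/\lambda\leq M|\tilde x|^2$ for some $M>0$. Using $2wh\leq\lambda w^2+h^2/\lambda$, we get
\begin{equation}
\label{ine2}
\frac{d}{dt}w^2\leq-\lambda w^2+M|\tilde x|^2.
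\end{equation}

By \eqref{ine1} and \eqref{ine2}, the function $U:=w^2+\frac{M+1}{\mu}V$ satisfies
\begin{equation}
\label{dotU}
\dot U\leq-\lambda w^2-|\tilde x|^2\leq-\gamma U
\end{equation}
for some $\gamma>0$, because $U$ is a quadratic form in $(\tilde x,w)$. Hence $U$, and with it $V$, tends to zero exponentially. The constants depend on the initial condition only through an upper bound on $V(0)$.
\end{proof}

\begin{remark}
\label{rem1}
Step 1 is not new. It is the energy balance of \cite{HERetal,CISetal}, with the dissipation of the cell retained as in \cite{BELetal}. The simplification is Step 2, which replaces the LaSalle--Yoshizawa and detectability arguments of \cite{CISetal} and the matrix inequalities of \cite{BELetal}. When expanded, $w^2$ contains a cross term, so $U$ is a relative of the strict Lyapunov functions of \cite{ZONetal,BELetal}. Here, however, $U$ is a sum of squares, and the bound on its derivative is the sum of two scalar inequalities, so there is no definiteness condition to check.
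\end{remark}

\begin{remark}
\label{rem2}
Shifting an integrator by a function of the plant state is a classical device in forwarding \cite{MAZPRA} and in observer and estimator design \cite{ASTKARORTbook}. Observers have also been used to make Lyapunov functions strict \cite{PRA}. In our proof the shift serves only the analysis, and the controller is unchanged.
\end{remark}

\begin{remark}
\label{rem3}
The polarization curve enters the proof only through Lemma \ref{lem1}. The proof therefore applies also to the power-law curve of \cite{BELetal}.
\end{remark}

\section{Estimation of $R_p$ and $R_L$ and the Adaptive PI-PBC}
\label{sec4}

We now apply the same two steps when $\theta=(\theta_1,\theta_2)$ is constant but unknown.

\subsection{The estimator}

The Immersion and Invariance estimator \cite{ASTKARORTbook} used in \cite{CISetal} can be written, with gains $k_1,k_2>0$, as
\begin{equation}
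\label{estim}
\begin{aligned}
\hat\theta_1&=z_1-\tfrac{k_1}{2}Lx_2^2, &\qquad \dot z_1&=k_1x_2(x_1-\hat\theta_1x_2-ux_3),\\
\hat\theta_2&=z_2-\tfrac{k_2}{2}Cx_3^2, & \dot z_2&=k_2x_3(ux_2-\hat\theta_2x_3).
\end{aligned}
\end{equation}
Differentiating $\hat\theta$ and substituting \eqref{sys}, we recover the equations found there for $\tilde\theta:=\hat\theta-\theta$,
\begin{equation}
\label{errthe}
\dot{\tilde\theta}_1=-k_1x_2^2\tilde\theta_1,\qquad \dot{\tilde\theta}_2=-k_2x_3^2\tilde\theta_2.
\end{equation}
In particular, each estimate moves {\em monotonically} towards its true value and never crosses it.

\subsection{Adaptive PI-PBC}

The adaptive controller replaces $x_2^\star$ in \eqref{pi} by a reference $r$ computed from the estimates:
\begin{equation}
\label{adapi}
\dot x_c=\hat y_N,\qquad u=-K_P\hat y_N-K_Ix_c,\qquad \hat y_N:=rx_3-x_3^\star x_2,\qquad r=\rho(\hat\theta).
\end{equation}
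In \cite{CISetal}, $r$ is a root of the estimated power balance
\begin{equation}
\label{root}
rV_{fc}(r)-\hat\theta_1r^2-\hat\theta_2(x_3^\star)^2=0.
\end{equation}
Such a root need not exist or be unique, so some hypothesis on $\rho$ is required. We use the following one.

\begin{assumption}
\label{ass1}
The map $\rho$ is positive and Lipschitz on a product $\Theta$ of two compact intervals that contains $\theta$ and $\hat\theta(0)$, and $\rho(\theta)=x_2^\star$.
\end{assumption}

A wrong constant reference turns out to be the right one for another equilibrium. For converters with constant sources this idea appears in \cite[Section 4]{ZONetal}.

\begin{lemma}
\label{lem2}
There are smooth functions $\bar x(r)$, $\bar u(r)$ and $\kappa(r)>0$ of $r>0$ such that $(\bar x,\bar u)$ is an equilibrium of \eqref{sys} with
$$
\bar x_2=\kappa r,\qquad \bar x_3=\kappa x_3^\star.
$$
For $r=x_2^\star$ this equilibrium is $(x^\star,u^\star)$.
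\end{lemma}

\begin{proof}
The function $i\mapsto V_{fc}(i)-[\theta_1+\theta_2(x_3^\star/r)^2]\,i$ has a negative derivative and decreases from $E>0$ to $-\infty$. It has therefore a unique positive zero $\bar x_2$, which is smooth in $r$ by the implicit function theorem. Set
$$
\kappa:=\bar x_2/r,\qquad \bar x_1:=V_{fc}(\bar x_2),\qquad \bar x_3:=\kappa x_3^\star,\qquad \bar u:=\theta_2x_3^\star/r.
$$
Substitution shows that $(\bar x,\bar u)$ solves the equations \eqref{equ}. When $r=x_2^\star$, \eqref{equ} shows that the zero is $x_2^\star$, which gives the last claim.
\end{proof}

\begin{proposition}
\label{pro2}
Let $(x^\star,u^\star)$ satisfy \eqref{equ} with $x_3^\star>0$. Consider \eqref{sys} in closed loop with \eqref{estim} and \eqref{adapi}, under Assumption \ref{ass1}. For all positive $K_P,K_I,k_1,k_2$ and all $(x(0),x_c(0))$, the solution exists for all $t\geq0$, all signals are bounded, and $(x,x_c,\hat\theta)$ converges exponentially to $(x^\star,x_c^\star,\theta)$, with constants that may depend on the initial condition.
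\end{proposition}

\begin{proof}
By \eqref{errthe}, $\hat\theta$ stays in $\Theta$ and has monotone components. Hence $r$ stays in the compact interval $\rho(\Theta)\subset(0,\infty)$. If $\ell$ is a Lipschitz constant of $\rho$, then on the interval of existence
\begin{equation}
\label{bv}
|\dot r|\leq\ell\big(|\dot{\tilde\theta}_1|+|\dot{\tilde\theta}_2|\big),\qquad \int|\dot r|\,dt\leq\ell\big(|\tilde\theta_1(0)|+|\tilde\theta_2(0)|\big).
\end{equation}
Here and below, relations involving $\dot r$ hold almost everywhere.

By Lemma \ref{lem2}, $\kappa\hat y_N=\bar x_2x_3-\bar x_3x_2$. For frozen $r$, the controller \eqref{adapi} is thus the controller \eqref{pi} for the equilibrium $\bar x(r)$, with gains $K_P/\kappa$, $K_I/\kappa$ and integrator state $\kappa x_c$. With $\bar x_c:=-\bar u/K_I$, the functions in the proof of Proposition \ref{pro1} become
$$
V=\tfrac12(x-\bar x)^\top\calq(x-\bar x)+\tfrac{\kappa K_I}{2}(x_c-\bar x_c)^2,\qquad w=\kappa(x_c-\bar x_c)-L(x_2-\bar x_2).
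$$
When $r$ varies, the time derivative of each is the frozen one plus $\dot r$ times its partial derivative with respect to $r$.

{\em Boundedness.} The function $\partial V/\partial r$ is a polynomial of degree at most two in $(x-\bar x,x_c-\bar x_c)$, with coefficients bounded on $\rho(\Theta)$. Hence $|\partial V/\partial r|\leq A(1+V)$ for a constant $A$, and \eqref{dotV} gives
$$
\frac{d}{dt}\ln(1+V)\leq A|\dot r|.
$$
By \eqref{bv}, $V$ is bounded. So the solution exists for all $t\geq0$ and all signals are bounded.

{\em Convergence.} Now $(x,x_c,r)$ stays in a compact set. By continuity and Lemma \ref{lem1}, the constants $\mu$, $M$ and $\gamma$ can be chosen independently of $r$, and $|\partial U/\partial r|\leq B$ for a constant $B$. Thus \eqref{dotU} becomes $\dot U\leq-\gamma U+B|\dot r|$, whence
\begin{equation}
\label{Ubound}
U(t)\leq e^{-\gamma t/2}\,U(t/2)+B\int_{t/2}^\infty|\dot r(s)|\,ds.
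\end{equation}
Since $U$ is bounded and $\dot r$ is integrable, $U\to0$, and so $x-\bar x(r)\to0$. The functions $\bar x_2$ and $\bar x_3$ have positive minima on $\rho(\Theta)$, so $x_2$ and $x_3$ are eventually bounded away from zero. By \eqref{errthe}, $\tilde\theta$ and its derivative then decay exponentially. So do $r-x_2^\star$ and $\dot r$ and, by \eqref{Ubound}, so does $U$. The claim follows because $(\bar x,\bar x_c)$ is smooth in $r$ and equals $(x^\star,x_c^\star)$ at $r=x_2^\star$.
\end{proof}

\begin{remark}
\label{rem4}
By the implicit function theorem, Assumption \ref{ass1} holds whenever $\rho$ is a continuous branch over $\Theta$ of simple positive roots of \eqref{root}, with $\rho(\theta)=x_2^\star$. Such a branch exists on a small rectangle around $\theta$ if $x_2^\star$ is a simple root. If a suitable rectangle is known, composing the branch with the projection onto it makes every $\hat\theta(0)$ admissible. The choice \eqref{root} is not covered at the maximum power point, where the root is double.
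\end{remark}

\begin{remark}
\label{rem5}
In \cite[Proposition 3]{CISetal} it is assumed that $x_2,x_3\notin\call_2$, and the conclusion is practical stability. In \cite[Proposition 2]{BELetal}, asymptotic stability is obtained by a perturbation argument, under excitation and simple-root hypotheses. That scheme also estimates the polarization curve, which we do not do. In Proposition \ref{pro2}, the property $x_2,x_3\notin\call_2$ is a conclusion. The logarithmic bound in its proof is the usual growth estimate for cascades \cite{SEPJANKOK}.
\end{remark}

\section{Concluding Remarks}
\label{sec5}

Global convergence of the PI-PBC for the PEMFC/boost converter system follows from two identities: the energy balance \eqref{dotV} and the filter equation \eqref{filter}. Under Assumption \ref{ass1}, the same identities give convergence of the adaptive controller, because its estimates are monotone. Both results concern the averaged model with constant parameters. Saturation of the duty cycle is not addressed.

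\end{document}
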